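# On Graph Trend Filtering: Sharp Error Bound Constants and the Limits of Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ho, Lin and Jordan proved that the dual of trend filtering satisfies a global error bound with some constant $\tau$, so that dual gradient ascent needs $O(\tau\log(1/\varepsilon))$ iterations. They asked how large $\tau$ is on graphs. We find its worst-case order on grids of every dimension, for every order of filtering. For total variation denoising with $N$ pixels it is $N^2$. We then determine how far the iteration bound can be improved by methods that alternate projections with *arbitrary* data-independent linear maps and are stationary at solutions. These include accelerated gradient methods, ADMM with exact factorization, and preconditioned primal-dual methods. For total variation denoising on grids of dimension at least three, the optimal number of iterations in this class is $\Theta(\sqrt\tau\log(1/\varepsilon))$ over a wide range of $\tau$ and $\varepsilon$, and gaining a constant factor takes $\Theta(N)$ iterations in the worst case. In dimension two, both statements hold up to subpolynomial factors. Thus momentum gains a square root, and no preconditioner improves on it. The proof expresses the local behavior of a method as a low-degree polynomial in the active set, and constructs images whose solutions compute parity.

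## 1 Introduction

We study the graph trend filtering model [25],
$$
\min_{\beta\in\mathbb R^N}\ \tfrac12\|\beta-y\|^2+\lambda\|D\beta\|_1, \tag{1.1}
$$
where $y$ is observed on the $N$ vertices of a graph and $D\in\mathbb R^{M\times N}$ is the graph difference operator of order $k+1$. On a grid, the case $k=0$ is anisotropic total variation denoising. Rescaling $y$ and $\beta$ lets us take $\lambda=1$ throughout.

Ho, Lin and Jordan [13] treat Eq. (1.1) as a basic example of a filtering-clustering model. They show that its dual satisfies a global error bound with a constant $\tau$. They deduce that their generalized dual gradient ascent (GDGA) algorithm reaches relative accuracy $\varepsilon$ from any starting point in $O(\tau\log(1/\varepsilon))$ iterations. They leave the size of $\tau$ for graph trend filtering open. They also observe that ADMM is more robust in experiments, and attribute this to its matrix factorization.

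This raises the question of how much linear algebra can improve the rate. The usual lower bounds do not answer it. They choose a hard matrix and give access to it only through products, whereas here $D$ is known and may be factorized or preconditioned in any way. Arguments based on the diameter of the graph also fail, since one linear solve couples all the vertices. Our lower bound makes all linear operations free.

**Contributions.**

1. We determine the worst-case error bound constant up to constant factors on all regular grids and for all $k$. It is $\Omega(N)$ on every connected graph of bounded degree, so it is never dimension-free there.
2. For every even $k$ and every $\tau$ between a constant and $N^2$, we prove that each preconditioned projection method needs $\Omega(\sqrt\tau)$ iterations on grids of dimension $d\ge3$. For $d=2$ it needs $\tau^{1/2-o(1)}$. Restarted acceleration attains $O(\sqrt\tau)$ without preconditioning.
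3. For $k=0$ we also obtain the factor $\log(1/\varepsilon)$. On sufficiently large grids, this bound survives adaptive tuning of step sizes, momentum and penalties.

For $k=0$, the worst-case number of iterations needed to gain a fixed small factor has the following order.

| | $d=2$ | $d\ge3$ |
|---|---|---|
| GDGA | $N^2$ | $N^2$ |
| Best preconditioned projection method | $N^{1-o(1)}$ | $N$ |
| Condition number of $D$, for comparison | $N^{1/2}$ | $N^{1/d}$ |

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean and operator norms. The matrix $A_S$ consists of the rows of $A$ indexed by $S$, and $A^\dagger$ is the pseudoinverse. We let $\mathbb B=[-1,1]^M$, with normal cone $\mathcal N_{\mathbb B}$, and $\mathcal P$ clips each entry of a vector to $[-1,1]$. The positive constants $c,C$ may change from line to line. They, and the constants in asymptotic notation, depend only on $k$ and on the dimension or maximum degree.

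## 2 Related Work

Linear convergence under error bounds is well understood [9, 20, 24], and recent work extends it to general primal-dual systems [16]. For polyhedral problems the relevant constants are Hoffman constants, which have combinatorial descriptions [22]. Theorem 4.2 is a statement of this familiar type, and the new part of Section 4 is its evaluation on graphs. Explicit Hoffman bounds for the Lasso and its variants appear in [7].

Lower bounds for first-order primal-dual methods are proved in [2, 8, 17, 21]. They use specially designed matrices and an oracle or linear-span model. Tight rates and metric selection for ADMM are studied in [11]. For total variation, diagonal preconditioning [23] and Laplacian preconditioning [14] are widely used. The latter gives a *sublinear* rate that is independent of the grid size, and we show that the linear rate has no such property. The lower bounds against all preconditioners in [15] concern the sample complexity of the Lasso. We know of no earlier tight iteration bound for a fixed difference operator that allows arbitrary linear maps.

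Our proof borrows from two other lines of work. Splitting methods are known to linearize near a nondegenerate solution of a polyhedral problem [18]. Bounding the number of queries by a polynomial degree is the polynomial method [4], and reductions from parity to connectivity appear in [10, 19]. Our planar switch uses counting on a cylinder, as in [12], together with recursion and folding, as in the quantum lower bound for grid connectivity of Ambainis et al. [1]. Their bound uses the adversary method and does not itself bound the degree, so we give a direct construction.

## 3 Preliminaries

### 3.1 Graph trend filtering model

Let $\Delta$ be the oriented edge-vertex incidence matrix of a connected graph, and let $L=\Delta^\top\Delta$ be its Laplacian. The operator in Eq. (1.1) is
$$
D=\Delta L^{k/2}\quad(k\text{ even}),\qquad D=L^{(k+1)/2}\quad(k\text{ odd}).
$$
The *grid* is the nearest-neighbor graph on $[n]^d$, where $n\ge2$ and $N=n^d$. Its Laplacian eigenvalues are
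$$
\mu_j=\sum_{i=1}^d4\sin^2\frac{\pi j_i}{2n}=\Theta(\|j\|^2/n^2),\qquad j\in\{0,\dots,n-1\}^d .
$$
The unit eigenvectors are products of cosines, and their squared entries are at most $2^d/N$.

### 3.2 Primal-dual model

Up to an additive constant, the dual of Eq. (1.1) is
$$
\min_{\alpha\in\mathbb B}\ \bar f(\alpha):=\tfrac12\|\beta(\alpha)\|^2,\qquad \beta(\alpha):=y+D^\top\alpha,
$$
and $\nabla\bar f(\alpha)=D\beta(\alpha)$. A point $\alpha\in\mathbb B$ is optimal exactly when $\alpha_e=-\operatorname{sign}(D\beta(\alpha))_e$ for all $e$ with $(D\beta(\alpha))_e\neq0$. If $\beta^\star$ solves Eq. (1.1), the dual optimal set is $\Omega^\star=\{\alpha\in\mathbb B:\beta(\alpha)=\beta^\star\}$. Expanding $\bar f$ at an optimal point gives
$$
\operatorname{gap}(\alpha):=\bar f(\alpha)-\min_{\mathbb B}\bar f\ \ge\ \tfrac12\|\beta(\alpha)-\beta^\star\|^2 . \tag{3.1}
$$
GDGA is the iteration $\alpha_{t+1}=\mathcal P(\alpha_t-\eta D\beta(\alpha_t))$.

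## 4 Global Error Bound Condition

This section computes the error bound constant. The proofs are in Appendix A.

### 4.1 Problem structure

Following [13], let $R(\alpha)=\mathcal P(\alpha-\nabla\bar f(\alpha))-\alpha$. Let $\tau(y)$ be the least constant such that
$$
\operatorname{dist}(\alpha,\Omega^\star)\le\tau(y)\,\|R(\alpha)\|\qquad\text{for all }\alpha\in\mathbb B,
$$
and put $\tau^\star=\sup_y\tau(y)$. For a nonzero matrix $A$, define
$$
\sigma(A)=\min\{\|A^\top z\|:\ \|z\|=1,\ \text{the rows of }A_{\operatorname{supp}z}\text{ are linearly independent}\}.
$$

**Lemma 4.1.** *Suppose that $D_S\ne0$ and that, for every $e\notin S$, the entry $\mathcal P(\alpha-\nabla\bar f(\alpha))_e$ does not depend on $\alpha\in\mathbb B$. Then $\tau(y)\le1+\max\{1,\|D\|^2\}\,\sigma(D_S)^{-2}$.*

**Theorem 4.2.** *For every nonzero matrix $D$,*
$$
\sigma(D)^{-2}\le\tau^\star\le1+\max\{1,\|D\|^2\}\,\sigma(D)^{-2}.
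$$

### 4.2 The constant on graphs

**Theorem 4.3.** *On connected graphs of bounded degree, $\tau^\star=\Omega(N)$ for every $k$. On the grid,*
$$
\tau^\star=\begin{cases}
\Theta(N^2n^{2k}) & k\text{ even},\\
\Theta(n^{2k+2}) & k\text{ odd},\ d<2k+2,\\
\Theta(N\log N) & k\text{ odd},\ d=2k+2,\\
\Theta(N) & k\text{ odd},\ d>2k+2.
\end{cases}
$$

The squared condition number of $D$ is $\Theta(n^{2k+2})$. For even $k$, it therefore underestimates $\tau^\star$ by a factor of $n^{2d-2}$.

**Remark 4.4.** Section 4.2 of [13] states that $\tau\le4$ for the fused Lasso with $y=0$, on the ground that $DD^\top\succeq I$. However, the least eigenvalue of $DD^\top$ is $4\sin^2(\pi/2N)$. Taking $\alpha$ to be a small multiple of the corresponding eigenvector gives $\tau(0)\ge N^2/\pi^2$.

## 5 Algorithmic Framework

We now define the class of methods and determine its complexity. The proofs are in Appendix B.

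### 5.1 Preconditioned projection methods

**Definition 5.1.** A *preconditioned projection method with $t$ rounds* maps $(y,\alpha_0)\in\mathbb R^N\times\mathbb B$ to $\hat\beta$ by
$$
u_s=A_s(y,\alpha_0,w_1,\dots,w_{s-1}),\qquad w_s=\mathcal P(u_s)\qquad(s\in[t]),
$$
$$
\hat\beta=A_{t+1}(y,\alpha_0,w_1,\dots,w_t).
$$
The $A_s$ are arbitrary affine maps, and each $u_s$ is a list of any finite number of vectors in $\mathbb R^M$. The method must be *stationary*: whenever $\alpha_0\in\Omega^\star$, we have $\hat\beta=\beta^\star$, and each vector in each list equals $\alpha_0-\Sigma D\beta^\star$. Here $\Sigma$ is a positive diagonal matrix fixed in advance for that vector.

The affine maps may depend on the graph, the round and the target accuracy in any way. Memory is unlimited, and projections made in parallel count as one round. Stationarity says that, at a solution, each projection merely restates the optimality condition $\alpha_0=\mathcal P(\alpha_0-\Sigma D\beta^\star)$.

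GDGA and its momentum variants belong to this class under any schedule of positive step sizes. So does ADMM under any schedule of penalties $\rho$. Started at $(\alpha_0,\beta(\alpha_0))$, its iteration is
$$
u=\alpha-\rho D\beta,\qquad\alpha^+=\mathcal P(u),\qquad\beta^+=(I+\rho D^\top D)^{-1}\big(y+D^\top(2\alpha^+-u)\big).
$$
The primal-dual methods of [14, 23], started at the same pair, also belong to it. Some requirement like stationarity is needed. The solution $\beta^\star$ is piecewise affine in $y$, so on bounded sets an unrestricted network computes it exactly in $O(\log N)$ rounds [3].

Let $T(\tau,\varepsilon)$ be the least number of rounds of a method that guarantees
$$
\|\hat\beta-\beta^\star\|^2\le\varepsilon\cdot\operatorname{gap}(\alpha_0) \tag{5.1}
$$
for all $y$ with $\tau(y)\le\tau$ and all $\alpha_0\in\mathbb B$. This is the form of the guarantee proved in [13].

### 5.2 Complexity of the framework

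We first record that the analysis of GDGA in [13] is tight in the worst case and that momentum improves on it. Part (b) is known [9, 20].

**Proposition 5.2.** *(a) There are $y$ and $\alpha_0$ such that GDGA, with any $\eta\in(0,\|D\|^{-2}]$, satisfies*
$$
\|\beta(\alpha_t)-\beta^\star\|^2=2\,(1-\eta\,\sigma(D)^2)^{2t}\operatorname{gap}(\alpha_0),\qquad \operatorname{gap}(\alpha_0)>0.
$$
*(b) Restarted FISTA gives $T(\tau,\varepsilon)\le\lceil4\|D\|\sqrt\tau\,\rceil\,\lceil\log_2(2/\varepsilon)\rceil$.*

Our main theorems match part (b). In their statements,
$$
\omega(\tau)=C\quad(d\ge3),\qquad\omega(\tau)=\exp\big(C\sqrt{\log\tau}\big)\quad(d=2).
$$

**Theorem 5.3.** *Let $k$ be even and $d\ge2$. There is $\varepsilon_0=\varepsilon_0(d,k)>0$ such that, on the grid $[n]^d$,*
$$
T(\tau,\varepsilon_0)\ge\frac{\sqrt\tau}{\omega(\tau)}\qquad\text{for all }C\le\tau\le N^2 .
$$

For $k=0$ we have $\tau^\star=\Theta(N^2)$. Theorem 5.3 with $\tau=N^2$, together with Proposition 5.2, then gives the table in Section 1.

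**Theorem 5.4.** *Let $k=0$, $d\ge2$, $\tau\ge C$ and $\exp(-\tau^{1/5})\le\varepsilon\le e^{-21}$. On every grid with $n\ge\sqrt\tau$,*
$$
T(\tau,\varepsilon)\ge\frac{\sqrt\tau\,\log(1/\varepsilon)}{\omega(\tau)} .
$$
*In particular, $T(\tau,\varepsilon)=\Theta(\sqrt\tau\log(1/\varepsilon))$ in this range when $d\ge3$.*

Practical methods often tune scalar parameters as they run. The experiments in [13], for example, use Barzilai–Borwein steps. Call a family of $t$-round methods, indexed by $\theta$ in a subset of a unit cube, *$\Gamma$-regular* if the following hold:

- The cube has dimension at most $\Gamma$.
- The linear parts of the $A_s$ have norm at most $\Gamma$ and are $\Gamma$-Lipschitz in $\theta$.
- Every $\Sigma$ satisfies $\Sigma\succeq\Gamma^{-1}I$.

Safeguarded Barzilai–Borwein steps, adaptive restarts, and ADMM with adaptive penalties in a compact subinterval of $(0,\infty)$ each select a member of such a family. In these examples $\Gamma$ does not depend on $N$.

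**Theorem 5.5.** *Let $k,d,\tau,\varepsilon$ be as in Theorem 5.4, and let $t<\sqrt\tau\log(1/\varepsilon)/\omega(\tau)$. Suppose that $n$ is sufficiently large in terms of $d,\tau,\varepsilon,\Gamma$. Then, for every $\Gamma$-regular family of $t$-round methods, there is a single input $(y,\alpha_0)$ with $\tau(y)\le\tau$ on which every member violates Eq. (5.1).*

The three proofs share one idea. Near a nondegenerate solution, clipping acts as multiplication by the indicator of the fused edges. The derivative of a $t$-round method with respect to $y$ is therefore a polynomial of degree at most $t$ in that indicator. For $k=0$, the derivative of the true solution averages over connected components. We draw a maze whose two ends are connected exactly when many bits have even parity, and parity is orthogonal to all polynomials of lower degree.

**Remark 5.6.** The lower bounds concern guarantees that hold from every starting point, as those of [13] do. The hard starting point is the exact dual solution for nearby data, and how near depends on the method. We claim no bound for one prescribed start such as $\alpha_0=0$. Projected Newton methods [25], active-set reconditioning [26], maximum-flow algorithms [6], and methods that call exact nonlinear subproblem solvers lie outside Definition 5.1.

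## 6 Conclusion

We have found the worst-case error bound constant of graph trend filtering on grids. For total variation denoising, the linear rate of [13] can be improved by a square root. Data-independent preconditioning gains at most a further constant factor when $d\ge3$, and a subpolynomial factor when $d=2$. The power of preconditioning remains open for odd $k$ and for even $k\ge2$ with $\tau\gg N^2$, as does the exact loss in dimension two.

## A Postponed Proofs in Section 4

### A.1 Proof of Lemma 4.1

Fix $\alpha\in\mathbb B$, and write $R=R(\alpha)$ and $\alpha^+=\alpha+R$. Let $\bar\alpha$ be the projection of $\alpha^+$ onto $\Omega^\star$, and put $z=\bar\alpha-\alpha^+$. Since $\bar\alpha$ is a fixed point of the projected gradient map, $z$ is supported on $S$. We first show that
$$
\|z\|\le\|D^\top z\|/\sigma(D_S). \tag{A.1}
$$
The optimality conditions for projecting onto the polyhedron $\Omega^\star$ give $z=D\varphi-\xi$ for some $\varphi$ and some $\xi\in\mathcal N_{\mathbb B}(\bar\alpha)$. Since $\xi_ez_e\ge0$, we have $z_e(D\varphi)_e>0$ on $\operatorname{supp}z$. Consider the polyhedron
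$$
\{z':\ D^\top z'=D^\top z,\ \operatorname{supp}z'\subseteq\operatorname{supp}z,\ z'_ez_e\ge0\text{ for all }e\}.
$$
On it, $\sum_e|z'_e|\,|(D\varphi)_e|=\langle D^\top z,\varphi\rangle$ is constant, so it is bounded. Each vertex is supported on linearly independent rows, since otherwise it could be moved in both directions along a dependency. Each vertex therefore has norm at most $\|D^\top z\|/\sigma(D_S)$. As $z$ is a convex combination of vertices, Eq. (A.1) follows.

Next, $-R-\nabla\bar f(\alpha)\in\mathcal N_{\mathbb B}(\alpha^+)$ and $-\nabla\bar f(\bar\alpha)\in\mathcal N_{\mathbb B}(\bar\alpha)$. Also $\nabla\bar f(\bar\alpha)-\nabla\bar f(\alpha)=DD^\top(z+R)$. Monotonicity of the normal cone gives $\langle DD^\top(z+R)-R,z\rangle\le0$, so
$$
\|D^\top z\|^2\le\langle(I-DD^\top)R,z\rangle\le\max\{1,\|D\|^2\}\,\|R\|\,\|z\| .
$$
Combining this with Eq. (A.1) and $\operatorname{dist}(\alpha,\Omega^\star)\le\|R\|+\|z\|$ proves the lemma. ∎

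### A.2 Proof of Theorem 4.2

The upper bound is Lemma 4.1 with $S=[M]$.

For the lower bound, write $\sigma=\sigma(D)$. Choose a set $E$ of independent rows and a unit vector $z$ supported on $E$ such that $q:=DD^\top z$ equals $\sigma^2z$ on $E$. Put $\alpha^\star=0$ on $E$ and $\alpha^\star=-\operatorname{sign}q$ off $E$. Let $y=-D^\top\alpha^\star$, so that $\beta^\star=0$ and $\alpha^\star\in\Omega^\star$.

For $s\in[0,1]$, the point $\alpha=\alpha^\star+sz$ lies in $\mathbb B$ and has gradient $sq$. Off $E$, the negative gradient is zero or points out of the box. Hence
$$
\mathcal P(\alpha-\eta\nabla\bar f(\alpha))=\alpha^\star+s(1-\eta\sigma^2)z\qquad\text{whenever }s|1-\eta\sigma^2|\le1. \tag{A.2}
$$
In particular, $\|R(\alpha)\|=s\sigma^2$ for small $s$.

Every $\alpha'\in\Omega^\star$ satisfies
$$
0=\langle q,\alpha'-\alpha^\star\rangle=\sigma^2\langle z,\alpha'-\alpha^\star\rangle+\sum_{e\notin E}q_e(\alpha'_e-\alpha^\star_e).
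$$
The last sum is nonnegative, so $\langle z,\alpha'-\alpha^\star\rangle\le0$ and $\|\alpha-\alpha'\|\ge s$. Thus $\tau(y)\ge\sigma^{-2}$. ∎

### A.3 Proof of Theorem 4.3

Since $\sigma(D)\le\|D\|\le C$, Theorem 4.2 gives $\tau^\star=\Theta(\sigma(D)^{-2})$.

**Even $k$.** The matrix $L^{k/2}$ is injective on the range of $\Delta^\top$, so the independent sets of rows of $D$ are the forests. If $z$ is supported on a forest and $\varphi=\Delta^\top z$, then
$$
|z_e|=\Big|\sum_{v\in U}\varphi_v\Big|, \tag{A.3}
$$
where $U$ is either of the two parts into which $e$ splits its tree. Conversely, on any spanning tree, every $\varphi\perp\mathbf 1$ arises from exactly one such $z$.

A spanning tree of bounded degree has an edge $e$ with at least $cN$ vertices on each side. Let $U$ be one side and take $\varphi=\mathbf 1_U-(|U|/N)\mathbf 1$. Then $|z_e|=\|\varphi\|^2\ge cN$, while $\|D^\top z\|\le C\|\varphi\|$. Hence $\sigma(D)^{-2}\ge cN$.

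On the grid, Eq. (A.3) gives $|z_e|\le\sqrt N\|\varphi\|$, and so $\|z\|\le N\|\varphi\|$. Also $\|D^\top z\|=\|L^{k/2}\varphi\|\ge cn^{-k}\|\varphi\|$. This proves the upper bound.

For the lower bound, take the eigenvector $\varphi_v=\cos(\pi(v_d-\frac12)/n)$. As the tree, take a Hamiltonian path that visits the slices $v_d=1,\dots,n$ in order. After $j$ slices, the partial sum of $\varphi$ along the path is
$$
n^{d-1}\,\frac{\sin(\pi j/n)}{2\sin(\pi/2n)},
$$
and it varies linearly within each slice. Thus $|z_e|\ge cN$ on a constant fraction of the path. We obtain $\|z\|^2\ge cN^3$, while $\|D^\top z\|^2\le CNn^{-2k}$.

**Odd $k$.** The independent sets of rows are now the proper subsets of vertices. A vector $z$ with $z_v=0$ has the form $\zeta-\zeta_v\mathbf 1$ with $\zeta\perp\mathbf 1$. Therefore
$$
\sigma(D)^{-2}=\max_v\ \max_{0\ne\zeta\perp\mathbf 1}\ \frac{\|\zeta\|^2+N\zeta_v^2}{\langle\zeta,L^{k+1}\zeta\rangle}.
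$$
Let $Q=(L^\dagger)^{k+1}$. The second term of the numerator alone gives the maximum $N\max_vQ_{vv}$. The first alone gives $\|Q\|\le\operatorname{tr}Q\le N\max_vQ_{vv}$. Hence
$$
N\max_vQ_{vv}\le\sigma(D)^{-2}\le2N\max_vQ_{vv}.
$$
With bounded degree, $\operatorname{tr}Q\ge cN$. On the grid, the bound on the eigenvectors gives $N\max_vQ_{vv}\le2^d\operatorname{tr}Q$. Finally, $\operatorname{tr}Q=\Theta\big(n^{2k+2}\sum_{j\ne0}\|j\|^{-2k-2}\big)$, and evaluating the sum gives the three cases. ∎

## B Postponed Proofs in Section 5

### B.1 Technical lemmas

A *network* labels each edge of a box in $\mathbb Z^d$ by $0$, $1$, $x_i$ or $1-x_i$, where the $x_i$ are Boolean variables. An edge *conducts* when its label evaluates to $1$. A *wire* is a path of edges labeled $1$. The *size* of a network is the number of edges not labeled $0$. Edges that we do not mention are labeled $0$.

Our first lemma fits parity into a thin box.

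**Lemma B.1.** *For every $\ell\ge1$ there is a network on $\ell$ variables with two terminals that are connected exactly when $\sum_ix_i$ is even. It lies in a box $W\times H$ if $d=2$, and $W\times H\times2$ if $d\ge3$. The terminals lie on the left and right faces, in the same row. Moreover,*
$$
\max\{\ell,H\}\le W\le\ell\,\omega(2\ell),\qquad H\le\omega(2\ell).
$$

*Proof.* We first describe a template on $a$ variables, using coordinates (column, row). For each $i\in[a]$, place the following.

- Eight *contacts*, namely the edges from $(2i-1,h)$ to $(2i,h)$ for $h\in[8]$. The label is $1-x_i$ for odd $h$ and $x_i$ for even $h$.
- In column $2i-1$, wires joining the row pairs $\{1,2\},\{3,4\},\{5,6\},\{7,8\}$.
- In column $2i$, wires joining the row pairs $\{2,3\},\{4,5\},\{6,7\}$.
- A *return wire* from $(2i,8)$ to $(2i,1)$, routed as described below.
- Wires from $(2i,h)$ to $(2i+1,h)$ for odd $h$.

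In column $2a+1$, add two *caps*, which are wires joining row $1$ to row $3$ and row $5$ to row $7$. The left terminal $(0,3)$ is wired to $(1,3)$. The right terminal is wired to $(1,1)$.

Identify rows $1,3,5,7$ with $0,1,2,3\in\mathbb Z/4$. The conducting contacts form four disjoint strands, and stage $i$ shifts each strand by $x_i$. The strands of the two terminals end at positions $\sum_ix_i$ and $\sum_ix_i+1$. The caps join them exactly when the sum is even.

*The case $d\ge3$.* Take $a=\ell$, and run each return wire through column $2i$ of the second layer. Run the last terminal wire through $(1,1),(1,0),(2a+2,0),(2a+2,3)$. The box is $(2\ell+3)\times9\times2$.

*The case $d=2$.* Nest the return wires around the right end. With $j=a+1-i$, wire $i$ has the corners
$$
(2i,8),\ (2i,8+j),\ (2a+1+j,8+j),\ (2a+1+j,1-j),\ (2i,1-j),\ (2i,1).
$$
Run the last terminal wire through $(1,1),(1,-a),(3a+2,-a),(3a+2,3)$. These wires are disjoint, and the box is $(3a+3)\times(2a+9)$.

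We now apply the template recursively. Level $0$ is a single edge labeled $1-x_1$, so $W_0=2$ and $H_0=1$. At level $j$, divide $a^j$ variables into $a$ blocks. Replace each contact of stage $i$ by a level-$(j-1)$ network on block $i$, negating one variable if the contact was labeled $x_i$.

To make room, insert $W_{j-1}$ columns between columns $2i-1$ and $2i$ for each $i$. Also widen each of the rows $1,\dots,8$ to $H_{j-1}$ rows, and stretch the wires accordingly. Stretched vertical wires stay in old columns, and stretched horizontal wires stay outside the widened rows. Neither kind meets the inserted copies. Therefore
$$
W_j\le aW_{j-1}+3a+3,\qquad H_j\le8H_{j-1}+2a+9 .
$$
Take $q=\lceil\sqrt{\log_2(2\ell)}\,\rceil$ levels and $a=2^q$. Then $\ell\le a^q\le2\ell\cdot4^q$, $W_q\le11a^q$ and $H_q\le C\cdot16^q$. Set the surplus variables to zero.

In both cases, extending a terminal by a wire ensures $W\ge\max\{\ell,H\}$. ∎

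Call this network a *switch*, and put $m=12WH$. An *arm* is a switch with a straight wire of $m$ edges attached to each terminal. The left wire is the *stem*, its free end is the *root*, and the right wire is the *tail*. An arm has length and size at most $3m$.

**Lemma B.2.** *After some edges are subdivided, an arm can be drawn with size at most $Cm$ in a cube of side $C(mH)^{1/d}$.*

*Proof.* Suppose a box has sides $A$ and $B$ in coordinates $1$ and $j$, and let $pq\ge A$. Pad the first side to $pq$ and cut it into $q$ pieces of length $p$. Stack the pieces along coordinate $j$, turning every second piece by $180^\circ$ in the $(1,j)$ plane.

The edges that crossed a cut now have both ends on the same side of the stack, in mirror order. Replace those not labeled $0$ by nested U-shaped paths in a margin of width $B$. Each path has at most $4B$ edges. One of them keeps the old label and the others are labeled $1$. The two sides become $p+2B$ and $qB$, and the other sides do not change.

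If $d\ge3$, fold into $\lceil m^{1/d}\rceil$ pieces successively for $j=2,\dots,d$. All sides become $O(m^{1/d})$, so the size is $O(m)$.

If $d=2$, fold once, with $p=\lceil\sqrt{mH}\,\rceil\ge H$ and $q=\lceil3m/p\rceil$. Both sides become at most $4p$. At most $W/p+1$ cuts pass through the switch, and each of these meets at most $H$ edges. Any other cut meets at most one edge not labeled $0$. The size thus grows by at most $4H\big(q+H(W/p+1)\big)\le Cm$. ∎

We next turn a network into an instance of Eq. (1.1). Let $k$ be even and $d\ge2$. Consider a network that contains a wire and lies in a box with sides at most $n/2$. Embed its vertices in $[n]^d$ by $v\mapsto2v-\mathbf 1$.

Given $x$, call a grid vertex *open* if it is an embedded vertex or the midpoint of a conducting edge. Let $S=S(x)$ be the set of grid edges with two open ends. Embedded vertices have no even coordinate, and midpoints have exactly one. So $S$ consists precisely of the halves of the conducting edges, and *the indicator of $S(x)$ is affine in $x$*.

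Let $\kappa=2\|DD^\top\|_{\infty\to\infty}+3$. Define an image $b$ by $b_v=0$ if $v$ is open and $b_v=\kappa(-1)^{v_1+\dots+v_d}$ otherwise. This is a flat maze on a checkerboard. We have $\Delta b=0$ on $S$ and $|\Delta b|\ge\kappa$ off $S$. Set
$$
\beta^0=(L^\dagger)^{k/2}b,\qquad\alpha^0=-\operatorname{sign}(\Delta b),\qquad y^0=\beta^0-D^\top\alpha^0,
$$
so that $D\beta^0=\Delta b$. Let $\Pi=\Pi(x)$ be the orthogonal projector onto $\ker D_S$.

**Lemma B.3.** *Every $\varphi$ supported on open vertices satisfies*
$$
\|L^{k/2}\varphi\|\ge c\|\varphi\|. \tag{B.1}
$$
*Moreover, fix $g\in\mathbb R^N$ and let $y=y^0+\delta g$. For all sufficiently small $\delta\ge0$,*
$$
\beta^\star=\beta^0+\delta\,\Pi g,\qquad\operatorname{gap}(\alpha^0)\le\tfrac12\delta^2\|g\|^2,\qquad\tau(y)\le C\sigma(\Delta_S)^{-2}.
$$

*Proof.* The vector $\varphi$ vanishes at every vertex whose first two coordinates are even. Each vertex is joined to such a vertex by a path of at most two edges, and each edge lies on at most $C$ of these paths. Hence $\|\varphi\|^2\le C\langle\varphi,L\varphi\rangle$. Jensen's inequality in an eigenbasis of $L$ gives Eq. (B.1).

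Since $(I-\Pi)g$ lies in the range of $D_S^\top$, some $z$ supported on $S$ satisfies $D^\top z=(\Pi-I)g$. Take $\delta$ so small that $\|\delta z\|_\infty<1$ and $\|\delta D\Pi g\|_\infty\le1$. Then $\alpha^\star=\alpha^0+\delta z$ lies in $\mathbb B$, and $\beta(\alpha^\star)=\beta^0+\delta\Pi g$. The vector $D\beta(\alpha^\star)$ vanishes on $S$ and has the sign of $\Delta b$ off $S$. Thus $\alpha^\star$ is optimal. As $\Pi\beta^0=\beta^0$,
$$
\operatorname{gap}(\alpha^0)=\tfrac12\|\beta^0+\delta g\|^2-\tfrac12\|\beta^0+\delta\Pi g\|^2=\tfrac12\delta^2\|(I-\Pi)g\|^2 .
$$

For any $\alpha\in\mathbb B$, we have $\nabla\bar f(\alpha)=\Delta b+\delta D\Pi g+DD^\top(\alpha-\alpha^\star)$. By the choice of $\kappa$, its entries off $S$ have the sign of $\Delta b$ and modulus at least $2$. So $\mathcal P(\alpha-\nabla\bar f(\alpha))$ equals $\alpha^0$ off $S$, and Lemma 4.1 applies. Finally, Eq. (B.1) gives $\sigma(D_S)\ge c\,\sigma(\Delta_S)$, and $\sigma(\Delta_S)\le\sqrt2$. ∎

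The last lemma is the polynomial method. Expectations are over uniformly random $x$. A *parity character* of $\nu$ variables is either of the functions $\pm(-1)^{x_1+\dots+x_\nu}$. It is orthogonal to every polynomial of degree less than $\nu$.

**Lemma B.4.** *Fix a network on $\nu$ variables, a vector $g\ne0$, and a method with $t$ rounds. There is a matrix $J(x)$, whose entries are polynomials of degree at most $t$, such that the output on $(y^0+\delta g,\alpha^0)$ is*
$$
\hat\beta=\beta^0+\delta J(x)g
$$
*for all sufficiently small $\delta$. Suppose also that $t<\nu$, and that a parity character $\chi$ of all $\nu$ variables satisfies*
$$
\mathbb E[\chi(x)\langle g,\Pi(x)g\rangle]\ge\gamma\|g\|^2 \tag{B.2}
$$
*for some $\gamma>0$. Then, for some $x$ and all sufficiently small $\delta>0$, this input violates Eq. (5.1) for every $\varepsilon<2\gamma^2$.*

*Proof.* When $\delta=0$, the point $\alpha^0$ is optimal. By stationarity, every vector that is clipped has the form $\alpha^0-\Sigma\Delta b$. It is zero on $S$ and has modulus greater than $1$ off $S$. Near such a vector, clipping is affine with linear part $Z(x)=\operatorname{diag}(\mathbf 1_{S(x)})$.

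By continuity, the run stays in these affine regions for small $\delta$. The linear parts of the $A_s$ do not depend on $x$, and $Z(x)$ is affine in $x$. By induction on $s$, the change in $w_s$ is a matrix polynomial of degree at most $s$ applied to $\delta g$. This proves the first claim.

If $t<\nu$, then $\mathbb E[\chi\langle g,Jg\rangle]=0$. Eq. (B.2) and the Cauchy–Schwarz inequality give $\mathbb E\|(\Pi-J)g\|\ge\gamma\|g\|$. By Lemma B.3, some $x$ therefore has $\|\hat\beta-\beta^\star\|^2\ge\gamma^2\delta^2\|g\|^2$, while $\operatorname{gap}(\alpha^0)\le\delta^2\|g\|^2/2$. ∎

### B.2 Proof of Proposition 5.2

For (a), use the instance of Section A.2 with $\alpha_0=\alpha^\star+z$. Eq. (A.2) gives $\alpha_t=\alpha^\star+(1-\eta\sigma^2)^tz$. Also $\|D^\top z\|^2=\sigma^2=2\operatorname{gap}(\alpha_0)$, and the claim follows.

For (b), fix $\alpha\in\mathbb B$ and let $\alpha'$ minimize $\bar f+\|\cdot-\alpha\|^2/(2\tau)$ over $\mathbb B$. Then $\xi=(\alpha-\alpha')/\tau$ lies in $\nabla\bar f(\alpha')+\mathcal N_{\mathbb B}(\alpha')$. Nonexpansiveness of $\mathcal P$ gives $\|R(\alpha')\|\le\|\xi\|$, so $\operatorname{dist}(\alpha,\Omega^\star)\le2\|\alpha-\alpha'\|$. By convexity,
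$$
\operatorname{gap}(\alpha)\ge\langle\xi,\alpha-\alpha'\rangle\ge\operatorname{dist}(\alpha,\Omega^\star)^2/(4\tau).
$$
By [5, Theorem 4.4], $s$ steps of FISTA from $\alpha$ leave a gap of at most $2\|D\|^2\operatorname{dist}(\alpha,\Omega^\star)^2/(s+1)^2$. Restarting every $\lceil4\|D\|\sqrt\tau\,\rceil$ steps therefore halves the gap each time. The method is stationary, and Eq. (3.1) finishes the proof. ∎

### B.3 Proof of Theorem 5.3

Let $\ell=\lfloor\sqrt\tau/\omega(\tau)\rfloor$. By Lemma B.1, we may take the constant in $\omega$ so large that
$$
mH\le c_0\sqrt\tau, \tag{B.3}
$$
where $c_0>0$ is a sufficiently small constant. For $\tau\ge C$ we have $\ell\ge1$.

Since $\sqrt\tau\le N$, the folded arm of Lemma B.2 fits in a cube of side $n/2$. For every $x$ we have $|S|\le Cm$, so Eq. (A.3) gives $\sigma(\Delta_S)^{-1}\le Cm$. The instances of Lemma B.3 therefore satisfy $\tau(y)\le Cm^2\le\tau$.

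Choose sets $U_1$ and $U_2$ of $m$ embedded vertices in the stem and the tail, respectively. Put $\psi=\mathbf 1_{U_1}-\mathbf 1_{U_2}$ and $g=L^{k/2}\psi$. Then $0<\|g\|^2\le Cm$, and
$$
\langle g,\Pi g\rangle=\operatorname{dist}(g,\operatorname{range}D_S^\top)^2=\min_{\operatorname{supp}z\subseteq S}\|L^{k/2}(\psi-\Delta^\top z)\|^2 .
$$

If $\sum_ix_i$ is even, then $U_1$ and $U_2$ lie in one component of $S$, and $\psi$ sums to zero on it. The minimum is then $0$.

If the sum is odd, every $\varphi=\psi-\Delta^\top z$ sums to $m$ on the component containing $U_1$. That component has at most $Cm$ vertices, so $\|\varphi\|^2\ge cm$. Since $\varphi$ is supported on open vertices, Eq. (B.1) shows that the minimum is at least $cm$.

Take $\chi=1$ on odd inputs and $\chi=-1$ on even inputs. Then Eq. (B.2) holds with a constant $\gamma=\gamma(d,k)>0$. Lemma B.4 gives $T(\tau,\gamma^2)\ge\ell$. Set $\varepsilon_0=\gamma^2$ and enlarge the constant in $\omega$. ∎

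### B.4 Proof of Theorem 5.4

Choose $\ell$ as in Section B.3, and let $r=\lfloor\log(1/\varepsilon)/21\rfloor\ge1$. For $\tau\ge C$ we have $r^2\le\tau^{2/5}\le\ell\le W$.

Stack $r$ unfolded arms along the second coordinate, with disjoint blocks of variables $x^1,\dots,x^r$. Join their roots by a straight wire, the *spine*, and call the result a *comb*. Its sides are at most $3m$, which is at most $n/2$ by Eq. (B.3).

After the embedding, the parts have the following numbers of vertices:

- The spine has $p\le2rH\le rm$.
- Each stem has $2m$ besides its root.
- Each switch occupies at most $12WH=m$.
- Each tail has $2m$ outside its switch.

**The error bound constant.** Let $z$ be supported on a forest in $S$, and let $\varphi=\Delta^\top z$. Let $\varphi^j$ be the restriction of $\varphi$ to arm $j$ without its root.

For a forest edge $e$ in arm $j$, one of the two parts in Eq. (A.3) avoids the root and so lies inside that arm. Hence $z_e^2\le5m\|\varphi^j\|^2$. Each arm contains at most $5m$ forest edges. Each of the at most $2rH$ spine edges has $z_e^2\le6rm\|\varphi\|^2$. Therefore
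$$
\|z\|^2\le(25m^2+12r^2Hm)\|\varphi\|^2\le26m^2\|\varphi\|^2 .
$$
Lemma B.3 and Eq. (B.3) give $\tau(y)\le Cm^2\le\tau$.

**The correlation with parity.** Let $F(x^j)$ be the number of other vertices of arm $j$ that are connected to its root. Then $F\le3m$ on odd inputs and $F\ge4m$ on even inputs.

Let $g$ be the indicator of the $2rm$ stem vertices other than the roots. Since $k=0$, the projector $\Pi$ averages over the components of $S$. Thus
$$
\frac{\langle g,\Pi g\rangle}{\|g\|^2}=\frac{2rm}{p+\sum_jF(x^j)}=2rm\int_0^\infty e^{-ps}\prod_{j=1}^re^{-sF(x^j)}\,ds .
$$
Let $\chi_j=1$ if $x^j$ is odd and $\chi_j=-1$ otherwise, and put $\chi=\prod_j\chi_j$. For $s\ge0$,
$$
\mathbb E[\chi_je^{-sF(x^j)}]\ge\tfrac12(e^{-3ms}-e^{-4ms})\ge0 .
$$
Using independence, $p\le rm$ and the substitution $u=ms$, we obtain
$$
\frac{\mathbb E[\chi\langle g,\Pi g\rangle]}{\|g\|^2}\ge2r\int_1^2\Big(\frac{e^{-4u}(1-e^{-u})}2\Big)^r\,du\ge e^{-10r}=:\gamma .
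$$
Now $\varepsilon\le e^{-21r}<\gamma^2/2$, so Lemma B.4 gives $T(\tau,\varepsilon)\ge r\ell$. Since $r\ge\log(1/\varepsilon)/42$, the theorem follows after enlarging the constant in $\omega$. ∎

### B.5 Proof of Theorem 5.5

Keep $\ell$, $r$ and $\gamma$ from Section B.4, so that $t<r\ell$. Place $K$ disjoint combs with disjoint variables in the grid, where $K$ is chosen below. Every forest in $S$ splits among the combs, so the bound $\tau(y)\le\tau$ is unchanged.

Let $g_i$ and $\chi^{(i)}$ be the vector and the parity character of comb $i$. Put
$$
g=\sum_ig_i,\qquad v(x)=\sum_i\chi^{(i)}(x)\,g_i .
$$
The $g_i$ are orthogonal and have equal norms, so $\|v\|=\|g\|$.

Let $J_\theta(x)$ be the matrix of Lemma B.4 for the member $\theta$. It is a sum of at most $2^t$ products of blocks of the linear parts, interleaved with the contractions $Z(x)$. Its norm and its Lipschitz constant in $\theta$ are therefore at most some $B=B(t,\Gamma)$. Define
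$$
X=\frac{\langle v,\Pi g\rangle}{\|g\|^2},\qquad X_\theta=\frac{\langle v,J_\theta g\rangle}{\|g\|^2}.
$$
The variable $X$ is an average of $K$ independent variables in $[-1,1]$, each with mean at least $\gamma$.

For $i\ne j$, the character $\chi^{(i)}\chi^{(j)}$ involves $2r\ell>2t$ variables. It is thus orthogonal to $\langle g_i,J_\theta g\rangle\langle g_j,J_\theta g\rangle$. By Bessel's inequality,
$$
\mathbb E X_\theta^2=\frac{\sum_i\mathbb E\langle g_i,J_\theta g\rangle^2}{\|g\|^4}\le\frac{B^2}K .
$$

Take a $\gamma/(4B)$-net of the parameter set, with size bounded in terms of $\gamma$, $B$ and $\Gamma$. Let $K$ be large in terms of these three numbers. By Chebyshev's inequality and a union bound, some $x$ has $X\ge7\gamma/8$ and has $X_\theta\le\gamma/8$ at every point of the net. For this $x$ and every $\theta$, we have $X-X_\theta\ge\gamma/2$. Hence
$$
\|(\Pi-J_\theta)g\|\ge\gamma\|g\|/2\qquad\text{for all }\theta .
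$$

At $\delta=0$, every entry that is clipped lies at distance at least $\min\{1,\kappa/\Gamma\}$ from $\pm1$. The changes in these entries are $O(\delta)$, uniformly in $\theta$. A single $\delta>0$ therefore validates the formulas of Lemmas B.3 and B.4 for all members. On the input $(y^0+\delta g,\alpha^0)$, every member then satisfies
$$
\|\hat\beta-\beta^\star\|^2\ge\tfrac14\gamma^2\delta^2\|g\|^2>\tfrac12\varepsilon\,\delta^2\|g\|^2\ge\varepsilon\operatorname{gap}(\alpha^0).
$$
The number $K$ does not depend on $n$, so the combs fit in the grid once $n$ is large enough. ∎
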